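# Tail Truncation in Copula Martingale Posteriors for Prior-Data Fitted Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian copula updates turn the predictive distribution of a prior-data fitted network (PFN) into a martingale posterior. Every update preserves the support of this distribution, but the limit need not. For correlation $\rho$ and learning rates $a/i$, we prove that posterior draws almost surely lose both tails if and only if $a\rho^2>1$. For the slower rates $i^{-\beta}$ recommended for PFNs, they have compact support for every $\rho\in(0,1)$. We determine the order of the discarded mass. In a range containing the recommended settings, we show that the posterior of an extreme quantile has a noncentral chi-squared limit with $1+\rho^{-2}$ degrees of freedom. A small change to the update removes the truncation.

## 1 Introduction

Prior-data fitted networks (Müller et al., 2022) return a predictive distribution $P_0$ for a label in one forward pass. Nagler and Rügamer (2025) obtain posteriors for its mean and quantiles by using $P_0$ to initialize the Gaussian copula recursion of Hahn et al. (2018) and Fong et al. (2023). They take the copula correlation close to one, and they slow the learning rate from $i^{-1}$ to $i^{-\beta}$ to match nonparametric contraction rates.

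Every iterate of this recursion has the same support as $P_0$, and the random limit $P_\infty$ has expectation $P_0$. One might therefore expect a posterior draw to inherit the tails of the network's prediction. In this article we ask whether it does. The answer is no, and both of the changes above work against it.

**Our contributions**

1. We find the sharp threshold for $P_\infty$ to have compact support, including the critical case. For the schedule of Fong et al. (2023), it is $\rho=1/\sqrt2$.
2. Below the threshold, we show that every draw multiplies the tail exponent of $P_0$ by the same explicit constant.
3. Above it, we show that a draw discards a region of $P_0$-mass $n^{-\gamma+o_P(1)}$, where $n$ is the training set size. The exponent $\gamma$ is explicit and changes form at $\beta=(3+\rho^2)/4$.
4. For $\beta<(3+\rho^2)/4$, we derive the limit law of the cut-off point and of the posterior of extreme quantiles.
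5. We give an update that preserves the tails and has the same pointwise normal limit in the bulk.

**Related work.** Existing theory for the copula recursion concerns existence of the limit, concentration, and convergence in total variation (Fong et al., 2023; Nagler and Rügamer, 2025; Garelli et al., 2026). To our knowledge, the support and tails of the limit have not been determined. The closest result is by Hilbert et al. (2026), who prove compact support for predictive resampling from a kernel density estimator. There the cause is a shrinking bandwidth, and they note that the conclusion fails for the recursive estimator, which retains its old kernels. The copula recursion retains all its old components and has a fixed bandwidth, so the mechanism is different. Doss and Sellke (1982) showed that Dirichlet process draws have lighter tails than the base measure, although they keep its support. Rooijakkers and Fong (2026) note that the Gaussian copula density vanishes at the boundary and switch to the bounded Frank copula density. Frazier and Wang (2026) point out that predictive inference can be inaccurate for extreme quantiles.

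## 2 Background

We fix the training data and the query feature and drop both from the notation. All probabilities refer to the resampling scheme.

### 2.1 Copula updates

Let $P_0$ be a continuous distribution function, $\rho\in(0,1)$, $\sigma=\sqrt{1-\rho^2}$, and
$$H(u,v)=\Phi\big(\{\Phi^{-1}(u)-\rho\,\Phi^{-1}(v)\}/\sigma\big).$$
Given learning rates $\alpha_i\in(0,1)$, $i\ge n$, the scheme samples $y_{n+k+1}\sim P_k$ and sets
$$P_{k+1}(y)=(1-\alpha_{n+k})P_k(y)+\alpha_{n+k}H\big(P_k(y),P_k(y_{n+k+1})\big).$$
The law of the limit $P_\infty$ is the martingale posterior. Fong et al. (2023) use $\alpha_i=(2-1/i)/(i+1)$. Nagler and Rügamer (2025) use
$$\alpha_i=2^\beta(i+1)^{-\beta},\qquad \beta=\frac12+\frac{2}{1.1d+4},\qquad \rho=0.99, \tag{1}$$
where $d$ is the number of features. For (1) we take $n\geq2$. Throughout, $S_n^2=\sum_{i\ge n}\alpha_i^2$.

### 2.2 Reduction to the unit interval

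The variables $V_{n+k}=P_k(y_{n+k+1})$ are iid uniform. Hence $P_k=X_{n+k}\circ P_0$, where
$$X_n(u)=u,\qquad X_{i+1}(u)=(1-\alpha_i)X_i(u)+\alpha_iH(X_i(u),V_i).$$
Each $X_i$ is an increasing homeomorphism of $[0,1]$. Since $\int_0^1H(u,v)\,dv=u$, the sequence $X_i(u)$ is a bounded martingale for $\mathcal F_i=\sigma(V_n,\dots,V_{i-1})$.

Convergence at rational $u$ gives an almost sure weak limit $G_n$ with $\mathbb E G_n(u)=u$. A fixed $u$ is therefore almost surely not an atom, and $X_i(u)\to G_n(u)$ almost surely. We obtain
$$P_\infty=G_n\circ P_0,$$
where the law of $G_n$ does not depend on $P_0$. Define
$$L_n=\inf\{u:G_n(u)>0\},\qquad Q_n(\varphi)=\inf\{u:G_n(u)\ge\varphi\}\quad(0<\varphi<1),$$
and put $Q_n(0)=L_n$. Thus $L_n$ is the $P_0$-mass to the left of the support of a draw, and $P_0^{-1}(Q_n(\varphi))$ is the draw's $\varphi$-quantile. Because $H(1-u,1-v)=1-H(u,v)$, every statement about the left tail also holds for the right tail.

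## 3 The tails of a posterior draw

### 3.1 A sharp threshold for compact support

**Theorem 3.1.** *Fix $n$.*

*(a) If $\liminf_i i\alpha_i>\rho^{-2}$, then almost surely $L_n>0$, the support of $P_\infty$ is compact, and $\sup_{k\geq1}|y_{n+k}|<\infty$.*

*(b) If $\alpha_i\le\rho^{-2}/i+O(i^{-2})$, then almost surely $L_n=0$, and $0<P_\infty(y)<1$ whenever $0<P_0(y)<1$.*

Suppose that $P_0$ has unbounded support. Under the schedule of Fong et al. (2023), draws have compact support exactly when $\rho>1/\sqrt2$. Under (1) they always do, and no other $\rho\in(0,1)$ changes this. The posterior of the conditional mean then exists however heavy the tails of $P_0$ are. On the other hand, $\mathrm{KL}(P^*\|P_\infty)=\infty$ almost surely for every $P^*$ with unbounded support.

Informally, a small tail mass $u$ shrinks by the factor $1-\alpha_i$ in a typical step. The martingale property is restored by rare steps, of probability about $u^{\rho^2}$. Without them, $u$ decays like $i^{-a}$ when $\alpha_i=a/i$, and their probabilities are summable when $a\rho^2>1$.

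The proof, in Appendix B, borrows two classical tools for product martingales: square roots (Kakutani, 1948) and size-biasing (Lyons et al., 1995).

### 3.2 Tails below the threshold

Tails that survive are still distorted.

**Theorem 3.2.** *Fix $n$ and suppose that $i\alpha_i\to a\in(0,\rho^{-2}]$. With the convention $1/0=\infty$,*
$$\lim_{u\downarrow0}\frac{\log G_n(u)}{\log u}=\frac1{1-a\rho^2}\qquad\text{almost surely.}$$

For example, let $a=2$, $\rho<1/\sqrt2$ and $1-P_0(y)=y^{-\tau+o(1)}$. The posterior of the tail index is then a point mass at $\tau/(1-2\rho^2)$, for every sample size.

### 3.3 The role of $\beta$

We now let $n\to\infty$ and ask how much mass is discarded. Put
$$\kappa=1+\rho^{-2},\qquad \beta_c=\frac{3+\rho^2}{4},\qquad
\gamma=\begin{cases}\kappa\,(\beta-\tfrac12),&\beta\le\beta_c,\\[2pt] \rho^{-2}\big(1-\sigma\sqrt{1-\beta}\big)^2,&\beta\ge\beta_c.\end{cases}$$

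**Theorem 3.3.** *Let $\alpha_i\sim ai^{-\beta}$, where either $1/2<\beta<1$ and $a>0$, or $\beta=1$ and $a>\rho^{-2}$. As $n\to\infty$:*

*(a) if $0<g<\gamma$, then $G_n(n^{-g})/n^{-g}\to1$ in probability;*

*(b) if $g>\gamma$, then $\Pr(G_n(n^{-g})=0)\to1$.*

*In particular, $L_n=n^{-\gamma+o_P(1)}$.*

Except at the exponent $\gamma$ itself, a tail probability is either reproduced with vanishing relative error or set to exactly zero. The two formulas for $\gamma$ correspond to fluctuations driven by many small steps or by a few large ones. A similar change occurs for sums of random exponentials (Ben Arous et al., 2005).

For $\rho=0.99$ we have $\beta_c\approx0.995$, so (1) is in the first regime for every $d\geq1$:

| $d$ | 1 | 5 | 10 | 20 |
|---|---|---|---|---|
| $\beta$ | 0.892 | 0.711 | 0.633 | 0.577 |
| $\gamma$ | 0.792 | 0.425 | 0.269 | 0.155 |

### 3.4 Posteriors for extreme quantiles

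In the first regime we can describe the transition exactly. Define
$$K=\frac{(1+\rho^2)^{3/2}}{\sigma},\qquad 
\ell_n=\Big(\frac{a^2K}{2\beta-1}\Big)^{\kappa/2}\frac{n^{-\gamma}}{\sqrt{4\pi\gamma\log n}},\qquad J(x)=\kappa^2x^{2/\kappa}.$$
Let $\chi^2_\kappa(\lambda)$ denote a chi-squared variable with $\kappa$ degrees of freedom and noncentrality $\lambda$.

**Theorem 3.4.** *Let $\alpha_i\sim ai^{-\beta}$ with $a>0$ and $1/2<\beta<\beta_c$. If $\varphi_n\ge0$ and $\varphi_n/\ell_n\to z\in[0,\infty)$, then*
$$J\big(Q_n(\varphi_n)/\ell_n\big)\to_d\chi^2_\kappa\big(J(z)\big).$$
*In particular, $\kappa^2(L_n/\ell_n)^{2/\kappa}\to_d\chi^2_\kappa(0)$.*

The proof, in Appendix E, shows that the rescaled tail mass converges to a constant-elasticity-of-variance diffusion. The link between that diffusion and the noncentral chi-squared law is known from option pricing (Schroder, 1989). Weak convergence cannot tell zero mass from very small mass, so the endpoint needs an additional argument.

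The posterior $\varphi_n$-quantile is at most $P_0^{-1}(\varphi_n)$ exactly when $Q_n(\varphi_n)\le\varphi_n$. This gives the following.

**Corollary 3.1.** *In the setting of Theorem 3.4, let $\varphi_n>0$ and $\lambda=J(z)$. Then, uniformly in $P_0$,*
$$\Pr\big(P_\infty^{-1}(\varphi_n)\le P_0^{-1}(\varphi_n)\big)\to\Pr\big(\chi^2_\kappa(\lambda)\le\lambda\big).$$
*If $\varphi_n=o(\ell_n)$, the equal-tailed credible interval of any fixed level eventually lies strictly above the PFN's own estimate $P_0^{-1}(\varphi_n)$.*

Even a PFN that returns the true conditional distribution thus has coverage zero at these levels. On the scale of $P_0$, all levels $o(\ell_n)$ have the same limiting posterior, so the interval stops moving as the level becomes more extreme.

### 3.5 A tail-preserving update

The rare steps described after Theorem 3.1 can be spread out. Fix $\varepsilon\in(0,1/2)$. Let $\tilde H(u,v)=H(u,v)$ for $v\in[\varepsilon,1-\varepsilon]$. On each of $(0,\varepsilon)$ and $(1-\varepsilon,1)$, let $\tilde H(u,\cdot)$ be the average of $H(u,\cdot)$ over that interval.

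This again gives a martingale of distribution functions, whose limit we denote by $\tilde G_n$. Only a fraction $2\varepsilon$ of the steps use the new formula, which needs the bivariate normal distribution function.

**Proposition 3.1.** *If $\alpha_i\le1/2$ for $i\geq n$ and $S_n<\infty$, then*
$$\sup_{0<u<1}\mathbb E\Big[\frac{\tilde G_n(u)}u+\frac u{\tilde G_n(u)}-2\Big]\le e^{2S_n^2/\varepsilon}-1,$$
*and $\log\tilde G_n(u)/\log u\to1$ almost surely as $u\downarrow0$.*

*If $\alpha_i\sim ai^{-\beta}$ with $a>0$, $\beta>1/2$, and $\varepsilon=S_n$, then $\tilde G_n(u_n)/u_n\to1$ in probability for every sequence $u_n\in(0,1)$. For fixed $u$, both $(G_n(u)-u)/S_n$ and $(\tilde G_n(u)-u)/S_n$ then converge in law to $\mathcal N(0,\operatorname{Var}H(u,V))$, with $V$ uniform.*

## 4 Discussion

The correlation and learning rate of the copula recursion are usually chosen to control smoothness and posterior spread. They also decide whether posterior draws have tails at all. With the schedule recommended for PFNs, the discarded mass decays slowly in $n$ once there are more than a few features. The scale $\ell_n$ marks the quantile levels at which credible intervals start to reflect the truncation.

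**Limitations.** Our results concern the limit $P_\infty$, which practical algorithms approximate by a finite and often short chain. We have run no experiments. The asymptotics keep $\rho$ fixed, and the constant in $\ell_n$ may be inaccurate at moderate $n$ when $\rho$ is near one. For $\beta\ge\beta_c$ we obtain the exponent of $L_n$ but no limit law. Finally, the modified update reproduces the tails of the PFN, so it cannot correct them when they are wrong.

## A Auxiliary results

Let $V$ be uniform and $R_u=H(u,V)/u$, so that $\mathbb ER_u=1$. Given $X_i=u$, the ratio $X_{i+1}/X_i$ has the law of $1-\alpha_i+\alpha_iR_u$. Define
$$h(\alpha,u)=1-\mathbb E\sqrt{1-\alpha+\alpha R_u}=\tfrac12\,\mathbb E\big(\sqrt{1-\alpha+\alpha R_u}-1\big)^2, \tag{2}$$
$$\psi(p)=\frac{\rho^2p(p-1)}{1+\rho^2(p-1)}.$$
For $p>1$ we have $0<\psi(p)<p$, and $\psi(p)/(p-1)\to\rho^2$ as $p\downarrow1$. Let $\widehat{\Pr}_u$ be the probability measure with density $R_u$, with expectation $\widehat{\mathbb E}_u$. Write $\bar\Phi=1-\Phi$. The constant $C$ may change from line to line.

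**Lemma A.1.**

*(a) If $f$ is concave, then $\mathbb Ef(R_u)$ is nondecreasing in $u$. The function $h$ is nonincreasing in $u$ and nondecreasing in $\alpha$.*

*(b) For $p>1$, $\mathbb E|R_u-1|^p\le2u^{-\psi(p)}$.*

*(c) Under $\widehat{\Pr}_u$, as $u\downarrow0$, $\ \log(u^{\rho^2}R_u)/\sqrt{2\log(1/u)}\to_d\mathcal N(0,\rho^2\sigma^2)$.*

*(d) For $0<r<\rho^2$ and $\eta>0$, there is $\bar\alpha>0$ such that $2h(\alpha,u)\ge(1-\eta)\alpha$ whenever $u^r\le\alpha\le\bar\alpha$.*

*(e) As $u\downarrow0$, $\ \operatorname{Var}R_u\sim K\{4\pi u^2\log(1/u)\}^{-1/\kappa}$.*

*Proof.* Put $t=-\Phi^{-1}(u)$ and $Z=-\Phi^{-1}(V)$, and let $(T,Z)$ be standard bivariate normal with correlation $\rho$. Then
$$uR_u=\bar\Phi\big((t-\rho Z)/\sigma\big)=\Pr(T>t\mid Z). \tag{3}$$
Under $\widehat{\Pr}_u$, the variable $Z$ therefore has its conditional law given $T>t$.

(a) Since $R_u$ increases in $Z$, for every $c$,
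$$\mathbb E(R_u-c)_+=\sup_z\{\Pr(Z>z\mid T>t)-c\Pr(Z>z)\}.$$
This is nondecreasing in $t$, because $\Pr(Z>z\mid T=s)$ increases in $s$. All $R_u$ have mean one, so they increase in convex order as $u$ decreases. This proves both claims about $u$. In $\alpha$, the function $h$ is convex, nonnegative and zero at $0$, hence nondecreasing.

(b) Gaussian hypercontractivity (Nelson, 1973) states that $\|\mathbb E[f(T)\mid Z]\|_p\le\|f(T)\|_q$ for $q=1+\rho^2(p-1)$. By (3), $\mathbb ER_u^p\le u^{p/q-p}=u^{-\psi(p)}$. Now use $|R_u-1|^p\le R_u^p+1$.

(c) Write $Z=\rho T+\sigma N$, with $N$ standard normal and independent of $T$. Given $T>t$, we have $T-t=O_P(1/t)$, so
$$(t-\rho Z)/\sigma=\sigma t-\rho N+O_P(1/t).$$
Since $\log\bar\Phi(x)=-x^2/2+O(\log x)$ as $x\to\infty$,
$$\log(u^{\rho^2}R_u)=\log(uR_u)-\sigma^2\log u=\rho\sigma tN+O_P(\log t).$$
Finally, $t\sim\sqrt{2\log(1/u)}$.

(d) For $\alpha\le3/4$ and $w\ge0$, we have $\sqrt{1-\alpha+w}\le1-\alpha/2+\min(w,\sqrt w)$. Taking $w=\alpha R_u$ and using $\alpha\ge u^r$ gives
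$$h(\alpha,u)\ge\frac\alpha2-\alpha\,\widehat{\mathbb E}_u\min\{1,(u^rR_u)^{-1/2}\}.$$
By (c), the expectation tends to zero as $u\downarrow0$. The claim follows because $u\le\bar\alpha^{1/r}$.

(e) This is the bivariate normal tail expansion (see Ledford and Tawn, 1996). By (3), $u^2\mathbb ER_u^2=\Pr(T>t,T'>t)$ for a standard normal pair with correlation $\rho^2$. Substituting $(t+x/t,\,t+x'/t)$ in its density and using dominated convergence gives
$$u^2\,\mathbb ER_u^2\sim\frac{K}{2\pi t^2}\,e^{-t^2/(1+\rho^2)}.$$
As $u^2\sim e^{-t^2}/(2\pi t^2)$, we get $\mathbb ER_u^2\sim Ke^{t^2/\kappa}$ and $e^{-t^2}\sim4\pi u^2\log(1/u)$. ∎

The next lemma forces a tail mass down, and the one after it keeps a tail mass in place. We write $X_i$ for $X_i(u)$.

**Lemma A.2.** *Let $n\le m<M\le\infty$, and let $b_i\in(0,1)$ satisfy*
$$2h(\alpha_i,b_i)\ge\log(b_i/b_{i+1})\qquad(m\le i<M). \tag{4}$$
*Then $\Pr(X_i>b_i\text{ for some integer }i\in[m,M]\mid\mathcal F_m)\le\sqrt{X_m/b_m}$.*

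*Proof.* On $\{X_i\le b_i\}$, Lemma A.1(a) gives
$$\mathbb E\big[\sqrt{X_{i+1}}\mid\mathcal F_i\big]=\sqrt{X_i}\,\{1-h(\alpha_i,X_i)\}\le\sqrt{X_i}\,e^{-h(\alpha_i,b_i)}\le\sqrt{X_ib_{i+1}/b_i}.$$
So $\sqrt{X_i/b_i}$, stopped when it first exceeds one, is a nonnegative supermartingale. Apply the maximal inequality. ∎

**Lemma A.3.** *For $1<p\le2$, $0<\eta\le1/2$ and $m\ge n$,*
$$\Pr\Big(\sup_{i\ge m}|X_i/X_m-1|>\eta\;\Big|\;\mathcal F_m\Big)\le16\,\eta^{-p}X_m^{-\psi(p)}\sum_{i\ge m}\alpha_i^p.$$

*Proof.* Condition on $\mathcal F_m$ and stop the martingale $X_i/X_m$ when it leaves $[1-\eta,1+\eta]$. By Lemma A.1(b), its $i$th increment has conditional $p$th absolute moment at most
$$2\alpha_i^p(1+\eta)^{p-\psi(p)}X_m^{-\psi(p)}\le8\alpha_i^pX_m^{-\psi(p)}.$$
Martingale differences satisfy $\mathbb E|\sum_i D_i|^p\le2\sum_i\mathbb E|D_i|^p$ for $1\le p\le2$ (von Bahr and Esseen, 1965). Markov's inequality finishes the proof. ∎

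## B Proof of Theorem 3.1

**(a)** Choose $\rho^{-2}<g<a'<\liminf_i i\alpha_i$ and put $b_i=i^{-g}$. By Lemma A.1(a) and (d) with $r=1/g$, there is $m\geq\max(n,2)$ such that
$$2h(\alpha_i,b_i)\ge2h(a'/i,b_i)\ge g/i\ge\log(b_i/b_{i+1})\qquad(i\ge m). \tag{5}$$
Lemma A.2 and Jensen's inequality give
$$\Pr\big(X_i(u)\le i^{-g}\text{ for all }i\ge m\big)\ge1-\sqrt{um^g}.$$
Almost surely, this event occurs for some rational $u>0$. For that $u$ we have $G_n(u)=0$, so $L_n\ge u>0$.

Moreover, for $i\ge m$, the inequality $P_0(y_{i+1})\le u$ then implies $V_i\le X_i(u)\le i^{-g}$. Since $g>1$, the Borel–Cantelli lemma shows that $V_i\le i^{-g}$ only finitely often. The imputed sequence is thus bounded below. Symmetry gives the claims for the right tail.

**(b)** Fix $u\in(0,1)$ and write $a=\rho^{-2}$. There is $c>0$ such that, deterministically,
$$X_i\ge u\prod_{j=n}^{i-1}(1-\alpha_j)\ge x_i:=c\,i^{-a}.$$
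This bound is just too weak for Lemma A.3, so we first improve its exponent.

Let $\zeta_i=\min\{1,\alpha_iH(X_i,V_i)/X_i\}$. From $1-\alpha+\alpha R\ge(1-\alpha)(1+\alpha R)$ we get
$$\log X_{i+1}-\log X_i\ge\log(1-\alpha_i)+\zeta_i/2.$$
By Lemma A.1(a),
$$\mathbb E[\zeta_i\mid\mathcal F_i]\ge\mathbb E\min(1,\alpha_iR_{x_i})\ge\alpha_i\,\widehat{\Pr}_{x_i}(\alpha_iR_{x_i}\le1).$$
Because $\alpha_i\le Cx_i^{\rho^2}$, Lemma A.1(c) shows that the last probability has lower limit at least $1/2$. It therefore exceeds $1/3$ for large $i$.

Also $\mathbb E\zeta_i^2\le\mathbb E\zeta_i\le\alpha_i$, so $\sum_{i<m}(\zeta_i-\mathbb E[\zeta_i\mid\mathcal F_i])$ has variance $O(\log m)$. Summing the increments gives
$$\log X_m\ge-\frac56\sum_{i=n}^{m-1}\alpha_i-O_P(\sqrt{\log m})\ge-\frac56\,a\log m-O_P(\sqrt{\log m}).$$
Hence $\Pr(X_m\ge m^{-0.9a})\to1$. Choose $p\in(1,2]$ so close to one that $0.9a\,\psi(p)<p-1$. Lemma A.3 yields
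$$\Pr(G_n(u)=0)\le\Pr(X_m<m^{-0.9a})+Cm^{0.9a\psi(p)+1-p}\to0\qquad(m\to\infty).$$
Apply this to all rational $u$ and use symmetry. ∎

## C Proof of Theorem 3.2

Let $s_*=\rho^2/(1-a\rho^2)\in(0,\infty]$, so that the claimed limit is $1+as_*$. For $s>0$, put $M=\lceil u^{-s}\rceil$.

*Lower bound on $G_n$.* Let $s>s_*$, that is, $\rho^2(1+as)<s$. Deterministically,
$$X_M\ge u\prod_{i=n}^{M-1}(1-\alpha_i)=u^{1+as+o(1)}.$$
Choose $p\in(1,2]$ with $(1+as)\psi(p)<s(p-1)$. By Lemma A.3, there is $c>0$ such that $\Pr(G_n(u)<X_M/2)\le u^c$ for small $u$.

*Upper bound on $G_n$.* Let $s<s_*$. Choose $\eta>0$, $a'<a$ and $r<\rho^2$ close enough to $0$, $a$ and $\rho^2$ that $s(1-a'r)<r(1-\eta)$. Put $b_i=u^{1-\eta}i^{-a'}$. Then
$$\max_{i\le M}\,i\,b_i^r=u^{r(1-\eta)}M^{1-a'r}\to0\qquad(u\downarrow0).$$
By Lemma A.1(d), there is $m$, independent of $u$, such that $2h(\alpha_i,b_i)\ge a'/i$ for $m\le i\le M$ and all small $u$. So (4) holds, and Lemma A.2 gives $\Pr(X_M>b_M)\le Cu^{\eta/2}$. The martingale property gives $\Pr(G_n(u)>u^{-\eta}X_M)\le u^\eta$. Therefore
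$$\Pr\big(G_n(u)>u^{1-2\eta+a's}\big)\le Cu^{\eta/2}.$$

Both error probabilities are summable along $u=2^{-j}$. Apply the Borel–Cantelli lemma, and let $s\to s_*$, $a'\to a$ and $\eta\to0$ along sequences. Monotonicity of $G_n$ extends the limit to all $u\downarrow0$. If $s_*=\infty$, only the upper bound is needed. ∎

## D Proof of Theorem 3.3

For $p>1$, partial fractions give
$$\Lambda(p):=\frac{p\beta-1}{\psi(p)}=\beta+\rho^{-2}\Big(\frac{\sigma^2}p-\frac{1-\beta}{p-1}\Big).$$
The derivative has the sign of $\sqrt{1-\beta}/\sigma-(p-1)/p$. In particular, $\Lambda'(2)>0$ exactly when $\beta<\beta_c$.

The supremum of $\Lambda$ over $(1,2]$ is thus attained at $p=2$ if $\beta\le\beta_c$, and at $p=(1-\sqrt{1-\beta}/\sigma)^{-1}$ if $\beta_c\le\beta<1$. If $\beta=1$, it is approached as $p\downarrow1$. In each case, substitution shows that it equals $\gamma$.

**(a)** Choose $p\in(1,2]$ with $\Lambda(p)>g$. Then $p\beta>1$, and the bound of Lemma A.3 with $m=n$ is $O(n^{g\psi(p)+1-p\beta})=o(1)$.

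**(b)** We distinguish three cases.

*Case $\beta<\beta_c$.* Since $\Lambda(2)=\gamma$ and $\Lambda'(2)>0$, we can fix $p\in(2,3]$ with $\Lambda(p)>\gamma$. Then
$$n^{1-p\beta}\ell_n^{-\psi(p)}\to0. \tag{6}$$
Lemma A.1(e) and $S_n^2\sim a^2n^{1-2\beta}/(2\beta-1)$ show that, for every $D>0$,
$$S_n^2\operatorname{Var}R_{y\ell_n}=(1+o(1))\,y^{-2/\kappa}\Big(\frac{\log(y\ell_n)}{\log\ell_n}\Big)^{-1/\kappa}\quad\text{uniformly in }0<y\le D. \tag{7}$$
For $w\ge-1$ we have $\frac12(\sqrt{1+w}-1)^2\ge w^2/8-C|w|^p$. Insert this in (2), and use Lemma A.1(b), (6) and (7). For fixed $c>0$, this gives
$$\liminf_i\ i\,h(\alpha_i,c\ell_i)\ge(2\beta-1)\,c^{-2/\kappa}/8.$$
Since $i\log(\ell_i/\ell_{i+1})\to\gamma$, we can fix $c$ so small that $b_i=c\ell_i$ satisfies (4) for all large $i$. As $b_i\to0$, Lemma A.2 shows that, for large $n$ and all $m\ge n$,
$$\Pr(G_n(u)>0\mid\mathcal F_m)\le\sqrt{X_m(u)/(c\ell_m)}. \tag{8}$$
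Take $m=n$ and $u=n^{-g}$.

*Case $\beta_c\le\beta<1$.* Choose $\gamma<g'<\min(g,\rho^{-2})$ and put $b_i=i^{-g'}$. For $0<s<1$, the event $\{Z\ge s\sqrt{2\log i}\}$ has probability $i^{-s^2+o(1)}$. On this event, (3) gives
$$\alpha_iR_{b_i}\ge i^{\,e(s)+o(1)},\qquad e(s)=g'-\beta-(\sqrt{g'}-\rho s)^2/\sigma^2.$$
We have
$$e(1)=1-\beta-(1-\rho\sqrt{g'})^2/\sigma^2>0,$$
because $0<1-\rho\sqrt{g'}<1-\rho\sqrt\gamma=\sigma\sqrt{1-\beta}$. Fix $s<1$ with $e(s)>0$. Then (2) gives $h(\alpha_i,b_i)\ge i^{-s^2+o(1)}$, so (4) holds for all large $i$. Lemma A.2 yields $\Pr(G_n(n^{-g})>0)\le n^{(g'-g)/2}\to0$.

*Case $\beta=1$.* Choose $\rho^{-2}<g'<\min(g,a)$. By (5), $b_i=i^{-g'}$ satisfies (4) for all large $i$, and we conclude in the same way. ∎

## E Proof of Theorem 3.4

Fix $x>0$. Let $W$ be a Brownian motion and let $\xi$ solve
$$d\xi_s=(\xi_s)_+^{1-1/\kappa}\,dW_s,\qquad\xi_0=x. \tag{9}$$
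The exponent equals $1/(1+\rho^2)\in(1/2,1)$. By the Yamada–Watanabe criterion, the equation is well posed and zero is absorbing. Write $v(y)=y_+^{2-2/\kappa}$.

**Step 1: diffusion limit.** Put $s_i=1-S_i^2/S_n^2$ for $i\geq n$, and define
$$Y^n_s=X_i(x\ell_n)/\ell_n\quad(s_i\le s<s_{i+1}),\qquad Y^n_1=G_n(x\ell_n)/\ell_n.$$
After time one, let $Y^n$ follow the equation in (9) with an independent Brownian motion. Then $Y^n$ is a square-integrable càdlàg martingale started at $x$.

We use Theorem 7.4.1 of Ethier and Kurtz (1986). It gives $Y^n\to_d\xi$ in the Skorokhod topology if, for every $D>0$, the following hold up to the earlier of time $D$ and the first time that $Y^n$ or its left limit reaches $D$:

1. the expected largest squared jump of $Y^n$ tends to zero;
2. the expected largest jump of $\langle Y^n\rangle$ tends to zero;
3. $\langle Y^n\rangle_s-\int_0^sv(Y^n_r)\,dr\to0$ uniformly, in probability.

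Only times before one need checking. Suppose that $Y^n_{s_i}=y\le D$, and take $p>2$ as in (6). By Lemma A.1(b), the next jump of $Y^n$ has conditional $p$th absolute moment at most $2\alpha_i^pD^{p-\psi(p)}\ell_n^{-\psi(p)}$. The sum of these bounds over $i\ge n$ tends to zero by (6), which proves condition 1.

The next jump of $\langle Y^n\rangle$ equals
$$(s_{i+1}-s_i)\,v_n(y),\qquad v_n(y)=y^2S_n^2\operatorname{Var}R_{y\ell_n}.$$
The last factor in (7) is bounded on $(0,D]$ and tends to one uniformly on compact subsets. Hence $v_n\to v$ uniformly on $(0,D]$. Together with $\sup_i(s_{i+1}-s_i)=O(1/n)$, this proves conditions 2 and 3.

Since $\xi$ is continuous, $Y^n_s\to_d\xi_s$ for every $s$.

**Step 2: the law of $\xi_1$.** By Itô's formula, until absorption,
$$dJ(\xi)=(2-\kappa)\,ds+2\sqrt{J(\xi)}\,dW.$$
So $J(\xi)$ is a squared Bessel process of dimension $2-\kappa$ started at $j=J(x)$. We use two standard facts about this process (Göing-Jaeschke and Yor, 2003):

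- Its hitting time of zero has the law of $j/\chi^2_\kappa(0)$.
- When killed at zero, its time-one density at $\lambda>0$ is $f_{\kappa+2,\lambda}(j)$, where $f_{k,\lambda}$ is the density of $\chi^2_k(\lambda)$.

The Poisson mixture representation of $\chi^2_\kappa(\lambda)$ gives $\partial_\lambda\Pr(\chi^2_\kappa(\lambda)>j)=f_{\kappa+2,\lambda}(j)$. Integrating in $\lambda$,
$$\Pr(\xi_1\le z)=\Pr\big(\chi^2_\kappa(J(z))>J(x)\big)\qquad(z\ge0). \tag{10}$$
The only atom of $\xi_1$ is at zero.

**Step 3: exact extinction.** Fix $s<1$ and let $m$ satisfy $s_m\le s<s_{m+1}$. Then $S_m^2\ge(1-s)S_n^2$, so $m=O(n)$ and $\ell_n/\ell_m$ is bounded. By (8), there is a constant $C_s$ such that, for small $\eta>0$ and large $n$,
$$\Pr(Y^n_1=0)\ge(1-C_s\sqrt\eta)\Pr(Y^n_s<\eta).$$
Let $n\to\infty$, then $\eta\downarrow0$, and then $s\uparrow1$. The hitting time in Step 2 has a continuous law, so
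$$\liminf_n\Pr(Y^n_1=0)\ge\Pr(\xi_1=0). \tag{11}$$

**Step 4: inversion.** The definition of $Q_n$ gives
$$\{Q_n(\varphi_n)>x\ell_n\}\subseteq\{Y^n_1\le\varphi_n/\ell_n\},$$
$$\{Y^n_1=0\}\cup\{Y^n_1<\varphi_n/\ell_n\}\subseteq\{Q_n(\varphi_n)\ge x\ell_n\}.$$
Step 1, together with (11) when $z=0$, therefore shows that
$$\limsup_n\Pr\big(Q_n(\varphi_n)>x\ell_n\big)\le\Pr(\xi_1\le z)\le\liminf_n\Pr\big(Q_n(\varphi_n)\ge x\ell_n\big).$$
This holds for every $x>0$, and the middle term is given by (10) and is continuous in $x$. The theorem follows. ∎

## F Proof of Proposition 3.1

Since $H(u,v)$ decreases in $v$,
$$\tilde H(u,v)\le\varepsilon^{-1}\int_0^\varepsilon H(u,v')\,dv'\le u/\varepsilon.$$
So $\tilde R_u=\tilde H(u,V)/u$ has mean one and variance at most $1/\varepsilon$. For $w=\alpha_i(\tilde R_u-1)\ge-1/2$,
$$\mathbb E\,\frac1{1+w}=1+\mathbb E\,\frac{w^2}{1+w}\le1+2\alpha_i^2/\varepsilon.$$
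Iterating and applying Fatou's lemma gives $\mathbb E[u/\tilde G_n(u)]\le e^{2S_n^2/\varepsilon}$. Together with $\mathbb E\tilde G_n(u)=u$, this is the stated inequality.

By Markov's inequality, $u^{1+\eta}\le\tilde G_n(u)\le u^{1-\eta}$ outside an event of probability $O(u^\eta)$. The Borel–Cantelli lemma along $u=2^{-j}$ and monotonicity give the almost sure limit. For $\varepsilon=S_n$, the right side of the stated inequality tends to zero, so $\tilde G_n(u_n)/u_n\to1$ in probability.

Finally, fix $u$. For either update, the increments of $(X_i-u)/S_n$ are bounded by $\alpha_i/S_n=O(n^{-1/2})$, and Doob's inequality gives $\sup_i|X_i-u|=O_P(S_n)$. The function $u'\mapsto\operatorname{Var}H(u',V)$ is continuous and differs from $\operatorname{Var}\tilde H(u',V)$ by at most $2\varepsilon$. In both cases, the sum of the conditional variances therefore tends to $\operatorname{Var}H(u,V)$ in probability. The martingale central limit theorem completes the proof. ∎
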